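# Spectral Crops of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral cropping builds a view of a graph by keeping the nodes whose Laplacian eigenvector coordinates fall in a window. The view is then encoded through its own Laplacian eigenvectors. We ask whether these new coordinates remember the old ones. For dense Erdős–Rényi graphs and two-community block models at any fixed signal-to-noise ratio, we find the limiting Fiedler value of a crop and a sharp criterion for its embedding to forget both the old coordinates and the labels. On an Erdős–Rényi graph every convex crop forgets, while a non-convex crop can create an outlier eigenvalue from pure noise. In the block model, an axis-parallel crop never produces a larger outlier than random node dropping, and the two sides of the Fiedler cut never have one. The main difficulty is that the submatrix is selected by eigenvectors of the same non-Gaussian matrix, with no eigengap.

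## 1 Introduction

Contrastive learning compares randomly transformed copies of an object, called *views*. For images, cropping is among the most useful transformations. Ghose et al. (2023) carry it over to graphs: they use the first two nontrivial Laplacian eigenvectors as axes and keep the nodes inside a box. Each view receives a positional embedding from its own normalized Laplacian.

On a grid these two steps fit together. A crop is a smaller grid, and its leading eigenvectors are functions of the original axes. It is natural to ask what survives of this on other graphs. *Does a crop remember the coordinates along which it was cut?*

We answer this for the standard dense random models. The crop is not a smaller copy of the model, because its node set depends on every edge, and this dependence changes the answer at leading order.

**Contributions.** *First*, we determine the Fiedler value of a crop by an essentially arbitrary window, and the overlap of its Fiedler vector with the old coordinates (Theorem 1). *Second*, we show that convex crops of Erdős–Rényi graphs always forget, and we identify the windows that do not (Theorem 2). *Third*, we prove that box crops never beat random node dropping in spectral signal, and lose strictly when they cut the Fiedler axis and node dropping leaves an outlier (Theorem 3). *Fourth*, we show that recursive Fiedler bisection stops at the correct depth at every fixed signal-to-noise ratio above the detection threshold (Theorem 4).

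## 2 Related Work

**Spectra of views.** Ghose et al. (2023) study the majority label of a crop in a strongly separated block model. They do not study its spectrum. Pegoraro et al. (2022) compare eigenvectors of graphs and subgraphs empirically, and Hamilton et al. (2020) study repeated spectral cuts of planar domains. Nodal domains of $G(n,p)$ are crops by a half-line. Their number and size were studied by Dekel et al. (2011) and Huang and Rudelson (2020). The guarantee of Li et al. (2022) for recursive bisection with a stopping rule rests on exact recovery at each split, which is impossible in our regime.

**Random matrices.** The outlier transition for a spike independent of the noise is classical (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). Bao et al. (2025) compare a Wigner matrix with a deterministic minor. Recent universality theorems describe the entries of Wigner eigenvectors in detail (Benigni and Lopatto, 2026; Osman, 2026), but do not address the submatrices those entries select.

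**Positioning this work.** The closest methods are Gaussian. Montanari and Venkataramanan (2021) condition a spiked Gaussian matrix on its outlier eigenvectors. Celentano (2022) bounds optimization problems that depend on finitely many message passing iterates of such a matrix. Our decomposition (4) is of the kind used in the first paper, and our functional (3) resembles the comparison functionals of the second. We need two-sided limits, Bernoulli entries, and exact eigenvectors at the spectral edge. We therefore treat all approximate eigenvectors at once, a viewpoint used for regular graphs by Backhausz and Szegedy (2019). Our Lindeberg argument follows Carmona and Hu (2006), with large coordinates separated in the spirit of Oymak and Tropp (2018).

## 3 Cropping in the Stochastic Block Model

Fix $p\in(0,1)$, $\theta\ge0$ and $k\ge1$. Give the $n$ nodes labels $\sigma_i=\pm1$ with sum zero, and put $s=(\sigma_i/\sqrt n)_i$. In the graph $G$, distinct nodes are joined independently with probability
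$$p+\theta\sigma_i\sigma_j\sqrt{p(1-p)/n}.$$
Thus $\theta=0$ gives $G(n,p)$, and $\theta=1$ is the detection threshold. All limits are in probability as $n\to\infty$.

Let $L_S$ be the normalized Laplacian of the induced subgraph $G[S]$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. We rescale its Fiedler value as
$$\ell(S)=\sqrt{\frac{p|S|}{1-p}}\,\bigl(1-\lambda_2(L_S)\bigr).$$
For an Erdős–Rényi graph $\ell\to2$, so a larger limit signals an outlier. Random node dropping that keeps a fraction $\alpha$ produces a block model with parameter $\theta\sqrt\alpha$. The classical transition then gives
$$\ell\to t_{\rm drop}+1/t_{\rm drop},\qquad t_{\rm drop}=\max(1,\theta\sqrt\alpha).$$

Let $\hat v_1,\dots,\hat v_k$ be orthonormal eigenvectors of $L_{[n]}$ for $\lambda_2,\dots,\lambda_{k+1}$. Their signs are arbitrary, except that $\langle\hat v_1,s\rangle\ge0$ if $\theta>1$. Node $i$ has coordinates $x(i)=\sqrt n(\hat v_1(i),\dots,\hat v_k(i))$.

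A *window* is a Borel set $B\subset\mathbb R^k$ with Lebesgue-null boundary. A *crop by $B$* is any random set $S$ that differs from $\{i:x(i)\in B\}$ in $o(n)$ nodes. This tolerance covers the empirical percentile thresholds of Ghose et al. Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $L_S$ for $\lambda_2,\lambda_3,\dots$, extended by zero outside $S$.

Put $\tau=1/\max(1,\theta)$ and $\rho=\sqrt{1-\tau^2}$. For a uniform sign $\sigma$ and independent standard normals $Z_j$, define
$$X_0=\tau\sigma-\rho Z_1,\qquad X_1=\rho\sigma+\tau Z_1,\qquad X_j=Z_j\quad(2\le j\le k).$$
These variables are orthonormal. With $X=(X_1,\dots,X_k)$, we will see that the empirical law of $(\sigma_i,x(i))$ tends to that of $(\sigma,X)$. The counterpart of $X_0$ is $\hat v_0=(s-\rho\hat v_1)/\tau$. The *overlap vector*
$$a(u)=(\langle u,\hat v_j\rangle)_{j=0}^k$$
records the correlation of $u$ with the old coordinates and the labels.

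## 4 The Spectrum of a Crop

### 4.1 The general law

Assume $\alpha=\mathbb P(X\in B)\in(0,1)$, and let
$$\Sigma=\operatorname{Cov}\bigl((X_0,\dots,X_k)\mid X\in B\bigr).$$
This matrix is positive definite. Set $\mu_0=\theta\tau^2$, $\mu_1=\tau+1/\tau$, and $\mu_j=2$ for $j\ge2$. With $\Lambda=\operatorname{diag}(\mu_0,\dots,\mu_k)$ and $J=\operatorname{diag}(0,1,\dots,1)$, define
$$Q(t)=\frac{t}{\sqrt\alpha}\Sigma^{-1}+\frac{\sqrt\alpha}{t}J-\Lambda,\qquad t_*=\min\{t\ge1:Q(t)\succeq0\}.$$

**Theorem 1.** *For every crop $S$ by $B$, we have $|S|/n\to\alpha$ and*
$$\ell(S)\to t_*+1/t_*.$$

1. *If $t_*=1$, then $a(u_j)\to0$ for every fixed $j$.*
2. *If $t_*>1$, then $a=a(u_1)$ stays bounded away from zero and satisfies*
$$Q(t_*)a\to0,\qquad a^T\bigl(t_*^2\Sigma^{-1}/\alpha-J\bigr)a\to t_*^2-1.$$

The window therefore matters only through its mass and one conditional covariance. When $Q(t_*)$ has a one-dimensional kernel, part 2 determines the overlap vector up to sign.

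When $t_*=1$ we say that the crop *forgets*. Its positional embedding of any fixed dimension is then asymptotically orthogonal to the old one. Procrustes alignment to the parent's Laplacian embedding gains nothing, since all rotations give the same limiting error.

### 4.2 Convex windows forget

**Theorem 2.** *Let $\theta\le1$, and let $\kappa$ be the largest eigenvalue of $\operatorname{Cov}(X\mid X\in B)$. Then $t_*>1$ if and only if*
$$\kappa\,(2\sqrt\alpha-\alpha)>1,$$
*and in that case $t_*=\sqrt\alpha\,(\kappa+\sqrt{\kappa^2-\kappa})$. Every convex window has $t_*=1$.*

In particular, a convex crop of $G(n,p)$ forgets even when it keeps 99% of the nodes.

### 4.3 Cropping against node dropping

**Theorem 3.** *Let $\theta>1$ and $B=\mathcal I\times B'$, where $\mathcal I\ne\mathbb R$ is an interval and $B'\subset\mathbb R^{k-1}$ is convex. Then $t_*\le t_{\rm drop}$. The inequality is strict whenever $t_{\rm drop}>1$.*

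This covers all four boxes used by Ghose et al., including the asymmetric ones.

### 4.4 Fiedler bisection

**Theorem 4.** *For every $\theta\ge0$, both sides of the Fiedler cut, $\{\hat v_1\ge0\}$ and $\{\hat v_1<0\}$, have $t_*=1$.*

Fix $\varepsilon>0$, and recursively split a graph by the sign of its Fiedler vector as long as $\ell>2+\varepsilon$. With probability tending to one, this returns one cluster if $\theta\le1$. It returns exactly two if $\theta>1$ and $\theta+1/\theta>2+\varepsilon$. This holds although a positive fraction $\mathbb P(Z_1>\sqrt{\theta^2-1})$ of each side belongs to the other community.

## 5 Numerical Values

The following numbers are evaluations of the formulas above, and no proof uses them. For the two central crops of Ghose et al., the table compares the node dropping threshold $1/\sqrt\alpha$ with a numerical root in $\theta$ of $\lambda_{\min}(Q(1))=0$.

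| Percentiles kept on both axes | $\alpha$ | Node dropping | Spectral crop |
|---|---|---|---|
| 10 to 90 | 0.64 | 1.25 | 2.10 |
| 20 to 80 | 0.36 | 1.67 | 2.85 |

For a non-convex example, take $G(n,p)$ and delete the half of the nodes with smallest $|\hat v_1(i)|$. Then $\kappa\approx1.857$ and the limit of $\ell$ is about $2.66$. The view has a clear outlier although the model has no communities.

## 6 Conclusion

A single matrix inequality decides whether a spectral crop of these random graphs remembers its coordinates. Our results are asymptotic and keep $p$ fixed; sparse graphs remain open. Forgetting refers to the Laplacian embedding. It does not exclude recovery by other statistics, and it makes no claim about downstream accuracy.

### References

- Anderson, Guionnet, Zeitouni (2010). *An Introduction to Random Matrices.* Cambridge.
- Backhausz, Szegedy (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.*
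- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bao, Cipolloni, Erdős, Henheik, Kolupaiev (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.
- Benaych-Georges, Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*
- Benigni, Lopatto (2026). Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Cacoullos, Papathanasiou (1985). On upper bounds for the variance of functions of random variables. *Statist. Probab. Lett.*
- Carmona, Hu (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*
- Celentano (2022). Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. arXiv:2208.09550.
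- Chen, Klartag (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.
- Dekel, Lee, Linial (2011). Eigenvectors of random graphs: nodal domains. *Random Struct. Algorithms.*
- Ghose, Zhang, Hao, Coates (2023). Spectral augmentations for graph contrastive learning. *AISTATS.*
- Guionnet, Zeitouni (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*
- Hamilton, Marzuola, Wu (2020). On the behavior of 1-Laplacian ratio cuts on nearly rectangular domains. arXiv:2001.01615.
- Huang, Rudelson (2020). Size of nodal domains of the eigenvectors of a $G(n,p)$ graph. *Random Struct. Algorithms.*
- Knowles, Yin (2013). The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.*
- Li, Lei, Bhattacharyya, Van den Berge, Sarkar, Bickel, Levina (2022). Hierarchical community detection by recursive partitioning. *J. Amer. Statist. Assoc.*
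- Montanari, Venkataramanan (2021). Estimation of low-rank matrices via approximate message passing. *Ann. Statist.*
- Osman (2026). Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices. arXiv:2609.11630.
- Oymak, Tropp (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference.*
- Pegoraro et al. (2022). Spectral maps for learning on subgraphs. arXiv:2205.14938.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*

# Supplementary Materials

**List of contents**

- Section A gives a proof sketch and standard tools.
- Section B solves a finite-dimensional variational problem.
- Sections C and D derive that problem for Gaussian and Bernoulli noise.
- Section E returns to the graph and proves Theorem 1.
- Section F proves Theorems 2 to 4.

## A Proof sketch and standard tools

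Approximate top eigenvectors lie near a subspace of dimension $o(n)$, so they generate only $e^{o(n)}$ crops. We use this twice. For Gaussian noise, it lets us compute the top eigenvalue of all these crops simultaneously. For Bernoulli noise, it lets us treat any one row as independent of the crop, which shows that the crop's eigenvectors have no large coordinate. That is enough for a Lindeberg comparison.

**Notation of probability.** An $o(1)$ term is bounded by a deterministic null sequence with probability tending to one ("whp"). For vectors and matrices it refers to the Euclidean and operator norms. A statement about all objects with $o(1)$ error holds uniformly for each prescribed null sequence. The largest absolute entry is $\|\cdot\|_\infty$.

**The matrix model.** Couple the adjacency matrix $A$ entrywise with the adjacency matrix $A^0$ of $G(n,p)$, so that each entry differs with probability $O(n^{-1/2})$. Put
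$$\nu=\sqrt{np(1-p)},\qquad W=(A^0-\mathbb EA^0)/\nu,\qquad Y=\theta ss^T+W.$$
By the matrix Bernstein inequality, $A-A^0$ is within $O(n^{1/4}\sqrt{\log n})$ of its mean. Hence
$$A=p\mathbf 1\mathbf 1^T+\nu\,(Y+o(1)).\tag{1}$$

Let $E_S$ be the space of vectors supported on $S$ with sum zero, $P_S$ the projection onto it, and $Y_S$ the compression of $Y$ to it. Write $H=E_{[n]}$, and $Y_H,W_H$ for the compressions to $H$. The semicircle law of variance $\alpha$ has Stieltjes transform $1/(\sqrt\alpha\,t)$ at $z=\sqrt\alpha(t+1/t)$, $|t|>1$.

We use five standard facts; see Anderson et al. (2010) for background. The first two also hold for the GOE with off-diagonal variance $1/n$.

- **(F1)** Whp $W$ is *typical*: $\|W\|\le2+o(1)$, and both its eigenvalue distribution and the spectral measure of $W_H$ at $s$ tend to the semicircle law. The last claim follows by a Schur complement from the isotropic law $x^T(z-W)^{-1}y-x^Ty/t\to0$ for deterministic unit vectors (Knowles and Yin, 2013).
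- **(F2)** For fixed $\delta>0$, whp every principal submatrix of $W$ of size at most $\delta n$ has norm at most $C\sqrt{\delta\log(e/\delta)}$. This is the usual net and union bound.
- **(F3)** Uniformly over $S$ with $|S|/n\to\alpha>0$, the eigenvalue distribution of $Y_S$ tends to the semicircle law of variance $\alpha$. Indeed, for one principal submatrix of $W$ a fixed deviation has probability $e^{-cn^2}$ (Guionnet and Zeitouni, 2000). Now use a union bound and interlacing.
- **(F4)** Let $w$ be column $i$ of $W$ without its diagonal entry. Let the matrix $R$ and the set $S\not\ni i$ be independent of $w$, with $\|R\|\le C$. For fixed $\gamma>0$, the events $|w^TRw-\operatorname{tr}R/n|>\gamma$ and $|w^T\mathbf 1_S|>\gamma\sqrt n$ have probability at most $2e^{-cn}$. These are the Hanson–Wright (Rudelson and Vershynin, 2013) and Hoeffding inequalities.
- **(F5)** A function on $SO(N)$ that is $C$-Lipschitz in Frobenius norm deviates from its Haar median by a fixed $\gamma>0$ with probability at most $2e^{-cN}$.

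**Frames.** A *frame* is a matrix $V=(v_1,\dots,v_k)$ with orthonormal columns in $H$, with $\langle v_1,s\rangle\ge0$ if $\theta>1$. Its *deficit* is
$$\mathcal E(V)=(\mu_1-v_1^TYv_1)+\sum_{j=1}^k(\mu_j-v_j^TYv_j).$$
We call $V$ *near-optimal* if $\mathcal E(V)\le o(1)$.

**Lemma 1.** *Let $W$ be typical. The top $k$ eigenvalues of $Y_H$ tend to $\mu_1,\dots,\mu_k$, and all frames have $\mathcal E\ge-o(1)$. A frame is near-optimal if and only if $Y_Hv_j=\mu_jv_j+o(1)$ for all $j\ge1$. In that case $V^Ts\to\rho e_1$.*

**Proof.** With $z=t+1/t$, the rank-one resolvent formula gives
$$s^T(z-Y_H)^{-1}s\to\frac1{t-\theta}=\frac{\rho^2}{z-\mu_1}+\frac{\tau^2}{t-\mu_0}.\tag{2}$$
An eigenvalue above $\|W_H\|$ solves $\theta s^T(z-W_H)^{-1}s=1$, which in the limit reads $t=\theta$. Together with interlacing, this gives the eigenvalue limits.

By Ky Fan's inequality both terms of $\mathcal E$ are at least $-o(1)$. If both are $o(1)$, then $v_1$ is an approximate top eigenvector, and it is close to the outlier eigenvector when there is one. The other columns then have Rayleigh quotients at most $2+o(1)$, hence equal to $2+o(1)$, so they too are approximate eigenvectors. The converse is immediate.

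Finally, the limiting measure in (2) has no atom at $2$, and has mass $\rho^2$ at $\mu_1$ when $\theta>1$. This gives $V^Ts\to\rho e_1$. ∎

For a frame, put $v_0=(s-\rho v_1)/\tau$ and $\bar V=(v_0,V)$. Let $\pi_V$ be the empirical law of $(\sigma_i,\sqrt nV_{i\cdot})$, and $\pi$ the law of $(\sigma,X)$. Put $S_V=\{i:\sqrt nV_{i\cdot}\in B\}$ and $M=\alpha\Sigma$.

**Lemma 2.** *Suppose $\pi_V\to\pi$ weakly and $|S\triangle S_V|=o(n)$. Then the squared row norms of $\sqrt n\bar V$ are uniformly integrable, $|S|/n\to\alpha$, and $\bar V^TP_S\bar V\to M$. Any matrix $V'=V+o(1)$ has $|S_{V'}\triangle S_V|=o(n)$.*

**Proof.** Each coordinate has second moment one under both $\pi_V$ and $\pi$, which gives uniform integrability. The matrix $\bar V^TP_S\bar V$ is $|S|/n$ times the empirical covariance over $S$ of the rows of $\sqrt n\bar V$. Both limits follow because $\partial B$ is null. For the last claim, all but $o(n)$ rows of $\sqrt nV$ move by $o(1)$, and only $o(n)$ rows lie within $o(1)$ of $\partial B$. ∎

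## B The variational problem

The vector $X$ has a density, and given $X$ the label takes both values with positive probability. So no nonzero combination of $X_0,\dots,X_k$ is constant on $\{X\in B\}$ or on its complement. It follows that $0\prec M\prec I$.

On the ellipsoid $\mathcal K=\{a:a^TM^{-1}a\le1\}$, define
$$F(a)=a^T\Lambda a+2\sqrt{\alpha\,(1-a^TJa)(1-a^TM^{-1}a)}.\tag{3}$$

**Lemma 3.** *We have $\max_{\mathcal K}F=\sqrt\alpha(t_*+1/t_*)$. The set of maximizers is*
$$\mathcal M=\{a:\ Q(t_*)a=0,\ \ a^T(t_*^2M^{-1}-J)a=t_*^2-1\}.$$
*If $t_*=1$, then $\mathcal M=\{0\}$.*

**Proof.** For $t\ge1$ and $a\in\mathcal K$,
$$F(a)=\sqrt\alpha\Bigl(t+\frac1t\Bigr)-a^TQ(t)a-\sqrt\alpha\Bigl(\sqrt{t(1-a^TM^{-1}a)}-\sqrt{(1-a^TJa)/t}\Bigr)^2.$$
Taking $t=t_*$ gives the upper bound, with equality exactly on $\mathcal M\cap\mathcal K$.

Since $M^{-1}\succ J$, we have $\mathcal M=\{0\}$ if $t_*=1$. If $t_*>1$, minimality makes $Q(t_*)$ singular, and a multiple of a kernel vector lies in $\mathcal M$. Moreover $\mathcal M\subset\mathcal K$, because $t_*^2M^{-1}-J\succeq(t_*^2-1)M^{-1}$. ∎

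## C Gaussian noise

Fix a null sequence $\varepsilon_n\ge n^{-1/4}$ and a Lipschitz function $\psi$ on $\mathbb R^{k+1}$. Let $\mathcal U_S$ be the set of unit vectors in $E_S$ with $\|u\|_\infty\le\varepsilon_n$. Define
$$\Psi(V,S)=\max_{u\in\mathcal U_S}\bigl[u^TYu+\psi(\bar V^Tu)\bigr],\qquad \Psi_*=\max_{\mathcal K}(F+\psi).$$

**Proposition 4.** *Replace $W$ by a GOE matrix. Uniformly over near-optimal frames $V$:*

*(a) $\pi_V\to\pi$;*

*(b) $\Psi(V,S)\to\Psi_*$, uniformly over $S$ with $|S\triangle S_V|\le\varepsilon_nn$.*

**Proof.** *Step 1: a small net.* Write $Y=OY^\circ O^T$, where $Y^\circ$ has the law of $Y$ and $O$ is an independent Haar rotation fixing $\mathbf 1$ and $s$. Condition on $Y^\circ$, with typical noise. By Lemma 1, the columns of its near-optimal frames lie within $o(1)$ of the spectral subspace of $Y_H^\circ$ above $2-o(1)$. That subspace has dimension $o(n)$. So these frames have an $o(1)$-net $\mathcal N$ of size $e^{o(n)}$. By Lemma 2 it suffices to treat $V=OV^\circ$ with $V^\circ\in\mathcal N$, and sets $S$ within $o(n)$ of $S_V$.

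For fixed $V^\circ$, Lemma 1 gives
$$V=(\rho s+\tau g_1,g_2,\dots,g_k)+o(1),$$
where $(g_j)$ is a uniform orthonormal family in $\{\mathbf 1,s\}^\perp$. Thus $\pi_V\to\pi$ in probability. For bounded Lipschitz $\phi$, the integral $\int\phi\,d\pi_V$ is $C$-Lipschitz in $O$. Fact (F5) and a union bound over $\mathcal N$ prove (a).

For (b), fix $V^\circ$, condition on a value of $V$ satisfying (a), and fix one of the $e^{o(n)}$ possible sets $S$. Now $Y$ is a fixed matrix conjugated by a Haar element of the group $\Gamma$ of rotations fixing $\mathbf 1,s,V$. The quantity $\Psi(V,S)$ is $C$-Lipschitz in this element. By (F5) and another union bound, it suffices to prove $\Psi(V,S)\to\Psi_*$ in conditional probability along every such sequence of fixed data.

*Step 2: fresh noise.* Let $P$ project onto $H'=H\cap V^\perp$. Put $\tilde v_0=Ps/\|Ps\|=v_0+o(1)$, and regard $W'=PWP$ as an operator on $H'$. By Lemma 1,
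$$Y_H=\sum_{j=1}^k\mu_jv_jv_j^T+\mu_0\tilde v_0\tilde v_0^T+W'+o(1).\tag{4}$$
Comparing (4) with (2) gives $\tilde v_0^T(z-W')^{-1}\tilde v_0\to1/t$. So the spectral measure of $W'$ at $\tilde v_0$ tends to the semicircle law. By interlacing, the ordered eigenvalues of $W'$ are uniformly within $o(1)$ of the semicircle quantiles. Both properties also hold whp for $P\mathsf GP$, where $\mathsf G$ is a fresh GOE matrix.

Two operators with these properties are conjugate by an element of $\Gamma$, up to $o(1)$. To see this, split both ordered eigenbases into $N$ nearly equal consecutive blocks, with $N\to\infty$ slowly. On corresponding blocks the operators are within $o(1)$ of the same scalar, and the components of $\tilde v_0$ have squared norm $(1+o(1))/N$. Map each block isometrically to its counterpart, matching the directions of these components and keeping determinant one. This map moves $\tilde v_0$ by $o(1)$, which a rotation of angle $o(1)$ corrects.

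The laws of $W'$ and $P\mathsf GP$ are both $\Gamma$-invariant. Applying a common Haar rotation therefore couples them so that $W'=P\mathsf GP+o(1)$.

*Step 3: optimization.* Let $E_0=E_S\cap\bar V^\perp$, of dimension $(\alpha+o(1))n$. Write a unit vector of $E_S$ as $u=q+y$, with $q$ in the column span of $P_S\bar V$ and $y\in E_0$. Put $a=\bar V^Tu=\bar V^Tq$, $r=\|y\|$ and $h=Pq$. Then $h\perp E_0$, and Lemma 2 gives
$$r^2=1-a^TM^{-1}a+o(1),\qquad r^2+\|h\|^2=1-a^TJa.$$
By (4),
$$u^TYu=a^T\Lambda a+h^T\mathsf Gh+2y^T\mathsf Gh+y^T\mathsf Gy+o(1).$$

Fix $q$. Then $h^T\mathsf Gh\to0$. The projection $b$ of $\mathsf Gh$ onto $E_0$ is $N(0,\|h\|^2I/n)$, and is independent of the compression $\mathsf G_0$ of $\mathsf G$ to $E_0$. Lagrange duality for a quadratic on a sphere gives
$$\max_{\|y\|=r}\bigl(y^T\mathsf G_0y+2b^Ty\bigr)=\inf_{z>\lambda_{\max}(\mathsf G_0)}\bigl[zr^2+b^T(z-\mathsf G_0)^{-1}b\bigr].$$
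Increasing $z$ by $\gamma$ raises the bracket by at most $\gamma$. We may therefore stay away from the spectral edge, pass to the limit, and let $\gamma\to0$. Up to $o(1)$ the value is
$$\sqrt\alpha\inf_{t>1}\Bigl[tr^2+\frac{r^2+\|h\|^2}{t}\Bigr]=2\sqrt\alpha\,r\sqrt{r^2+\|h\|^2}.$$
The maximum over $y$ is equicontinuous in $q$, which ranges over a ball of dimension $k+1$. Hence, without the bound on $\|u\|_\infty$, the maximum defining $\Psi$ tends to $\Psi_*$.

It remains to impose that bound. Fix an asymptotically optimal $q$. By rotation invariance a maximizing $y$ can be taken uniform on a sphere in $E_0$, so $\|y\|_\infty\le n^{-1/3}$ whp. By uniform integrability, the entries of $q$ exceeding $n^{-1/3}$ in absolute value have total squared mass $o(1)$. Delete them, recentre $q+y$ on $S$, and normalize. The result lies in $\mathcal U_S$ and differs from $q+y$ by $o(1)$. ∎

## D Bernoulli noise

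**Lemma 5.** *Let $\mathcal A$ be a nonempty deterministic set of pairs $(V,S)$, where $V$ is a frame with $\|V\|_\infty\le\varepsilon_n$ and $\mathcal U_S\ne\emptyset$. Fix $K>0$, $\omega\in\{-1,0,1\}$, and uniformly bounded, uniformly Lipschitz functions $c_n$. Put*
$$\Phi(W)=\sup_{(V,S)\in\mathcal A}\bigl[c_n(V)+\omega\Psi(V,S)-K\mathcal E(V)\bigr].$$
*If $\chi$ and its first three derivatives are bounded, then $\mathbb E\chi(\Phi(W))-\mathbb E\chi(\Phi(\mathsf G))\to0$.*

**Proof.** For each $S$, replace the sets of allowed $V$ and $u$ by $\gamma$-nets inside them. Whp, and up to $C\gamma$, this turns $\Phi$ into
$$\max_a\min_b\bigl(\langle W,T_{ab}\rangle+c_{ab}\bigr).$$
Each index takes at most $e^{C_\gamma n}$ values, and $b$ is trivial unless $\omega=-1$. Each $T_{ab}$ is a bounded combination of $k+1$ matrices $xx^T$ with $\|x\|=1$ and $\|x\|_\infty\le\varepsilon_n$.

Fix a large $L$. Let $R_{ab}$ be the set of coordinates where one of these vectors exceeds $L/\sqrt n$ in absolute value. Then $|R_{ab}|\le(k+1)n/L^2$. Form $T'_{ab}$ by erasing the diagonal and the block $R_{ab}\times R_{ab}$. By (F2), whp this changes the objective uniformly by at most $CL^{-1}\sqrt{\log L}+o(1)$, for both $W$ and $\mathsf G$. We now have $\|T'_{ab}\|_F\le C$ and $\|T'_{ab}\|_\infty\le CL\varepsilon_n/\sqrt n$. Consequently
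$$\sum_{i,j}|T'_{ab}(i,j)|^3\le CL\varepsilon_n/\sqrt n.\tag{5}$$

Put $\beta=Dn$ and $Z_{ab}=\langle W,T'_{ab}\rangle+c_{ab}$. Up to $2C_\gamma/D$, the max-min equals
$$\Phi_\beta=\frac1\beta\log\sum_a\Bigl(\sum_be^{-\beta Z_{ab}}\Bigr)^{-1}.$$
Let $\langle\cdot\rangle$ denote the Gibbs average that picks $a$ in proportion to its summand, and then $b$ in proportion to $e^{-\beta Z_{ab}}$. For $j\le3$, the $j$-th derivative of $\Phi_\beta$ in an entry $e$ is $\beta^{j-1}$ times a fixed combination of products and iterates of Gibbs averages, of total degree $j$ in $T'(e)$. By the Jensen and Hölder inequalities, $f=\chi\circ\Phi_\beta$ satisfies
$$|\partial_e^3f|\le C\beta^2\langle|T'(e)|^3\rangle.$$
Changing one entry by $x$ changes every Gibbs weight by a factor of at most $\exp(CDL\varepsilon_n\sqrt n|x|)$. For large $n$ this is at most $e^{\sqrt n|x|}$.

Let $W^t=\sqrt t\,W+\sqrt{1-t}\,\mathsf G$. Summing over entries above the diagonal,
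$$\frac d{dt}\mathbb Ef(W^t)=\frac12\sum_e\mathbb E\Bigl[\Bigl(\frac{W_e}{\sqrt t}-\frac{\mathsf G_e}{\sqrt{1-t}}\Bigr)\partial_ef(W^t)\Bigr].$$
Expand $\partial_ef$ about $W^t_e=0$. The constant and linear terms have mean zero, since the first two moments match. In the remainder, the bound on the weights lets us move the Gibbs average to $W_e^t=0$. There it is independent of $W_e$ and $\mathsf G_e$, so we can integrate them out and then move the average back to $W^t$, at the cost of a constant. By (5),
$$\Bigl|\frac d{dt}\mathbb Ef(W^t)\Bigr|\le\frac{C\beta^2n^{-3/2}}{\sqrt{t(1-t)}}\,\mathbb E\Bigl\langle\sum_e|T'(e)|^3\Bigr\rangle\le\frac{CD^2L\varepsilon_n}{\sqrt{t(1-t)}}.$$
Integrate over $t$. Let $n\to\infty$, then $D,L\to\infty$, and finally $\gamma\to0$. ∎

**Proposition 6.** *For the Bernoulli matrix $W$, both conclusions of Proposition 4 hold uniformly over near-optimal frames with $\|V\|_\infty\le\varepsilon_n$.*

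**Proof.** For (a), let $\Delta=\pm\int\phi\,d(\pi_V-\pi)$ with $\phi$ bounded and Lipschitz, and take $S=[n]$. For (b), let $\Delta=\pm(\Psi(V,S)-\Psi_*)$, and allow all $S$ with $|S\triangle S_V|\le\varepsilon_nn$ and $|S|\ge\alpha n/2$. The size condition is automatic for near-optimal frames once (a) is known. In each case let $\mathcal A$ consist of all such pairs with $\|V\|_\infty\le\varepsilon_n$. Whp $|\Delta|\le C$ on $\mathcal A$.

Fix $\gamma>0$. Proposition 4 holds for every null sequence of deficits. So there is $\eta>0$ such that, for Gaussian noise and with probability at least $1-\gamma-o(1)$, every pair with $\mathcal E\le\eta$ has $\Delta\le\gamma$. Take $K=C/\eta$. Since $\mathcal E\ge-o(1)$, on this event
$$\sup_{\mathcal A}(\Delta-K\mathcal E)\le\gamma+o(1).$$
By Lemma 5, the Bernoulli supremum is at most $2\gamma$ with probability at least $1-\gamma-o(1)$. Every near-optimal frame then has $\Delta\le2\gamma+o(1)$. Let $\gamma\to0$. ∎

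## E Proof of Theorem 1

Let $W^{(i)}$ be $W$ with row and column $i$ removed. Call a random set $S$ *predictable* if, for each $i$, there is a family $\mathcal F_i$ of $e^{o(n)}$ sets, determined by $W^{(i)}$, such that whp $S\setminus\{i\}\in\mathcal F_i$ for all $i$.

**Lemma 7.** *Let $S$ be predictable, with $|S|/n\to\alpha\in(0,1]$.*

*(a) Every unit $u\in E_S$ with $Y_Su=zu+o(1)$ for some $z$ has $\|u\|_\infty=o(1)$.*

*(b) For fixed $j$, the number $\frac{p|S|}{\nu}(1-\lambda_{j+1}(L_S))$ is within $o(1)$ of the $j$-th largest eigenvalue of $Y_S$. Its unit eigenvector is within $o(1)$ of a vector as in (a), with that eigenvalue.*

**Proof.** Let $i\in S$ and $S'=S\setminus\{i\}$. Let $w$ be column $i$ of $W$, and $w'=P_{S'}w$. Apply (F4) conditionally on $W^{(i)}$, with a union bound over $i$ and $\mathcal F_i$. Uniformly in $i$, and for each fixed $j\ge0$,
$$w^T\mathbf 1_{S'}=o(\sqrt n),\qquad w'^TY_{S'}^jw'=\tfrac1n\operatorname{tr}Y_{S'}^j+o(1).\tag{6}$$
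By (F3), it follows that $w'^T(z-Y_{S'})^{-1}w'\to\sqrt\alpha/t$ at non-real $z=\sqrt\alpha(t+1/t)$.

We have an orthogonal sum $E_S=E_{S'}\oplus\mathbb Re$, where $e=e_i+O(n^{-1/2})$ is a unit vector. Also $e^TYe=o(1)$ and $P_{S'}Ye=w'+o(1)$. The Schur complement formula gives
$$e^T(z-Y_S)^{-1}e\to\frac1{z-\sqrt\alpha/t}=\frac1{\sqrt\alpha\,t}.$$
So the spectral measure at $e$ tends to a semicircle law, uniformly in $i$. It gives mass $o(1)$ to every interval of length $o(1)$. A vector as in (a) lies within $o(1)$ of the spectral subspace of such an interval. Therefore $u(i)=\langle u,e\rangle+o(1)=o(1)$, proving (a).

By (1) and (6), the degree matrix of $G[S]$ is $D_S=p|S|(I+o(1))$. Let $A_S$ be the adjacency matrix of $G[S]$, let $f=\mathbf 1_S/\sqrt{|S|}$, and let $\Pi$ project onto $D_S^{1/2}f$. Then
$$I-L_S-\Pi=D_S^{-1/2}\Bigl(A_S-\frac{A_Sff^TA_S}{f^TA_Sf}\Bigr)D_S^{-1/2}.$$
The middle factor annihilates $f$, so it equals its compression to $E_S$. By (1), $\|P_SA_Sf\|=O(\nu)$ and $f^TA_Sf\sim p|S|$. Thus this compression is $\nu(Y_S+o(1))$, and
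$$\frac{p|S|}{\nu}(I-L_S-\Pi)=Y_S\oplus0+o(1).$$
By (F3), the top $j$ eigenvalues of $Y_S$ are at least $2\sqrt\alpha-o(1)$, so they are separated from the extra zero. This proves (b). ∎

**The original coordinates.** The full node set is trivially predictable. By Lemmas 1 and 7, projecting $(\hat v_1,\dots,\hat v_k)$ onto $H$ and orthonormalizing moves it by $o(1)$. The result is a near-optimal frame $V$ with $\|V\|_\infty=o(1)$. Proposition 6(a) gives $\pi_V\to\pi$. By Lemma 2, the crop satisfies $|S\triangle S_V|=o(n)$ and $|S|/n\to\alpha$.

**The crop is predictable.** Since $\|V\|_\infty=o(1)$, we have $P_{[n]\setminus\{i\}}V=V+o(1)$ uniformly in $i$. The columns of this matrix are approximate eigenvectors of $Y_{[n]\setminus\{i\}}$ with eigenvalues at least $2$. So they lie within $o(1)$ of its spectral subspace above $2-o(1)$. That subspace is determined by $W^{(i)}$, and has dimension $o(n)$ by (F3).

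Choose an $o(1)$-net, of size $e^{o(n)}$, of $k$-tuples $V'$ in its unit ball. Let $\mathcal F_i$ contain every subset of $[n]\setminus\{i\}$ within Hamming distance $o(n)$ of some $S_{V'}$. All these rates can be taken deterministic and independent of $i$; if the dimension bound fails, let $\mathcal F_i$ be empty. Then $|\mathcal F_i|\le e^{o(n)}$. By Lemma 2, whp $S\setminus\{i\}\in\mathcal F_i$ for all $i$.

**The eigenvalue.** Lemma 7 now applies to $S$. Choose $\varepsilon_n\to0$ slowly enough to bound $\|V\|_\infty$, $|S\triangle S_V|/n$, and the entries of the finitely many exact and approximate eigenvectors used below. The top eigenvector of $Y_S$ then lies in $\mathcal U_S$. Proposition 6(b) with $\psi=0$, and Lemma 3, give
$$\lambda_{\max}(Y_S)\to\sqrt\alpha(t_*+1/t_*).$$
By Lemma 7(b), $\ell(S)=\lambda_{\max}(Y_S)/\sqrt\alpha+o(1)$, as required.

**The eigenvectors.** Let $u\in\mathcal U_S$ satisfy $u^TYu\to\max F$, and put $d(a)=\operatorname{dist}(a,\mathcal M)$. Apply Proposition 6(b) with $\psi=\gamma d$. If $a_\gamma$ maximizes $F+\gamma d$, then
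$$\max F+\gamma\,d(\bar V^Tu)\le F(a_\gamma)+\gamma\,d(a_\gamma)+o(1).$$
Hence $d(\bar V^Tu)\le d(a_\gamma)+o(1)$. By compactness $d(a_\gamma)\to0$ as $\gamma\to0$, so $d(\bar V^Tu)\to0$.

By Lemma 7, $u_1$ is within $o(1)$ of such a vector $u$. If $t_*=1$, then by (F3) the same holds for every fixed $u_j$. The description of $\mathcal M$ in Lemma 3 gives parts 1 and 2. ∎

## F Proofs of Theorems 2 to 4

We use the following consequence of Brascamp and Lieb (1976): a standard Gaussian vector conditioned on a convex set has covariance at most $I$.

### F.1 Proof of Theorem 2

Here $X_0=\sigma$ is independent of $X$, so $Q(t)$ is block diagonal. Its first entry $t/\sqrt\alpha-\theta$ is positive for $t\ge1$. The other block is positive semidefinite exactly when
$$t^2-2\kappa\sqrt\alpha\,t+\kappa\alpha\ge0.$$
This fails at $t=1$ exactly when $\kappa(2\sqrt\alpha-\alpha)>1$, and then $t_*$ is the larger root. A convex window has $\kappa\le1$, while $2\sqrt\alpha-\alpha<1$. ∎

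### F.2 A covariance inequality for intervals

For $\theta>1$ the law of $X_1$ need not be log-concave, so we need a substitute for Brascamp–Lieb. The first lemma keeps a curvature term in the one-dimensional case of the Stein kernel bound of Chen and Klartag (2026). Lowercase Latin letters in this subsection are local.

**Lemma 8.** *Condition a unit-variance normal variable on a nondegenerate interval other than $\mathbb R$. Its variance $v$ and third central moment $\kappa_3$ satisfy $v<1$ and $\kappa_3^2\le4v^3(1-v)$.*

**Proof.** Let $x$ be the centred variable, with density $q=e^{-U}$ on the interval, where $U''=1$. Its Stein kernel is
$$T(x)=q(x)^{-1}\int_x^\infty yq(y)\,dy\ge0.$$
It vanishes at finite endpoints and satisfies $\mathbb E[xf]=\mathbb E[Tf']$. In particular $\mathbb ET=v$ and $\kappa_3=2\operatorname{Cov}(T,x)$.

From $T'=TU'-x$ we get $TT''-xT'=T'^2+T^2-T$. Taking $f=TT'$ then yields
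$$2\,\mathbb E[TT'^2]=\mathbb ET^2-\mathbb ET^3.$$
Now use $\operatorname{Var}f\le\mathbb E[Tf'^2]$ (Cacoullos and Papathanasiou, 1985) with $f=T$, together with $\mathbb ET^3\ge v^3$. This gives $\operatorname{Var}T\le v^2(1-v)$. Since $T$ is not constant, $v<1$. Cauchy–Schwarz gives the bound on $\kappa_3$. ∎

**Lemma 9.** *If $\theta>1$ and $\mathcal I\ne\mathbb R$ is a nondegenerate interval, then*
$$\operatorname{Cov}\bigl((\tau X_0,X_1)\mid X_1\in\mathcal I\bigr)\prec I.$$

**Proof.** Put $m=\rho/\tau$, so that $X_1/\tau=m\sigma+Z_1$. Let $v(y)$ be the variance of $N(y,1)$ conditioned on $\mathcal I/\tau$. The derivative in $y$ of the conditional mean is $v$, and $v'$ is the third central moment. Let $\bar v$ be the average of $v$ on $[-m,m]$, and let $v_+=\max(v(m),v(-m))$.

Consider
$$f=a\sigma+dX_1=a\tau X_0+(d+\rho a)X_1.$$
Given $X_1\in\mathcal I$, its means under the two labels differ by $2(a+\rho\bar vd)$. So its conditional variance is at most $\tau^2v_+d^2+(a+\rho\bar vd)^2$. With $c=1+2m^2$, rearranging gives
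$$a^2+(d+\rho a)^2-\operatorname{Var}f\ \ge\ \bigl(\rho a+(1-\bar v)d\bigr)^2+\tau^2d^2\bigl[(1-v_+)-(1-\bar v)(1-c\bar v)\bigr].$$
It suffices to show that the square bracket is positive. This is clear if $c\bar v\ge1$, so assume $c\bar v<1$.

By Lemma 8, the function $\sqrt{1/v-1}$ is 1-Lipschitz. Put $w=\sqrt{1/v_+-1}>0$. Jensen's inequality gives
$$\bar v\ge\frac1{2m}\int_0^{2m}\frac{dy}{1+(w+y)^2}\ge\frac1{1+b},\qquad b=w^2+2mw+\tfrac43m^2.$$
The bracket is therefore at least
$$\frac{w^2}{1+w^2}-\frac{b(b-2m^2)}{(1+b)^2}=\frac{b\,\bigl[(1+1/b+2m^2)w^2-2mw+\tfrac23m^2\bigr]}{(1+w^2)(1+b)^2}.$$
If $w\ge2m$, this is positive. Otherwise $b<10m^2$, so $1/b+2m^2>1/2$. Positivity then follows from $\tfrac32w^2+\tfrac23m^2\ge2mw$. ∎

### F.3 Proof of Theorem 3

Conditioning on a product window keeps $(X_0,X_1)$ independent of the other coordinates. So $\Sigma=\Sigma_1\oplus\Sigma_2$, with $\Sigma_2\preceq I$ by Brascamp–Lieb and $\Sigma_1^{-1}\succ\operatorname{diag}(\theta^{-2},1)$ by Lemma 9.

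Put $x=t_{\rm drop}/\sqrt\alpha$, so that $x\ge\theta>1$. The second block of $Q(t_{\rm drop})$ is at least $(x+1/x-2)I\succ0$. The first block strictly dominates
$$\operatorname{diag}\Bigl(\frac{x-\theta}{\theta^2},\ \ x+\frac1x-\theta-\frac1\theta\Bigr)\succeq0.$$
Thus $Q(t_{\rm drop})\succ0$. This gives $t_*\le t_{\rm drop}$, and by continuity the inequality is strict if $t_{\rm drop}>1$. ∎

### F.4 Proof of Theorem 4

Take $k=1$ and, by symmetry, $B=[0,\infty)$. Then $\alpha=1/2$. Theorems 2 and 3 cover $\theta\le\sqrt2$, so assume $\theta>\sqrt2$.

By symmetry, $\mathbb E[X_j^2\mid X_1\ge0]=1$ for $j=0,1$. Also
$$\mathbb E[X_1\mid X_1\ge0]=\mathbb E|X_1|\ge\mathbb E[\sigma X_1]=\rho.$$
So the conditional covariance of $(\tau X_0,X_1)$ has trace at most $2\tau^2$. Hence $\Sigma^{-1}\succeq\tfrac12\operatorname{diag}(1,\theta^2)$, and
$$Q(1)\succeq\Bigl(\frac1{\sqrt2}-\frac1\theta\Bigr)\operatorname{diag}(1,\ \theta^2+1)\succ0.$$
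Therefore $t_*=1$. ∎
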